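# THE LIMITS OF ADAPTATION FOR COHERENT KERNEL-TYPE REGRESSION ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel-type regression estimates $r_\varphi(x)=\mathbb E[\varphi(Y)|X=x]$ for many bounded functions $\varphi$. Tuning the bandwidth for each $\varphi$ destroys linearity in $\varphi$, a property of every estimator derived from a single conditional law. We call an estimator with this property *coherent* and determine the rates that it can attain.

For a known design, bounded convex symmetric classes and a seminorm loss dominated by the sup norm, we characterize the rates that are attainable on all finite-dimensional spaces of functions $\varphi$. The characterization holds up to a doubling of the sample, dimension-dependent constants, a factor $\sqrt{\log n}$ and a term $1/n$.

For Hölder classes on $[0,1]^d$ and an unknown design density bounded above and below, we find the attainable rates up to constants, on every finite-dimensional space having dimension at least two modulo constants. At a point, no coherent estimator improves on the rates of a deterministic bandwidth. In $L^p$, $2<p<\infty$, coherent adaptation over the smoothness range $[s_1,s_2]$ is possible if and only if $2(p-2)s(s_2-s)\le(2s+d)^2$ for all $s\in[s_1,s_2]$.

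2020 *Mathematics Subject Classification.* 62G08, 62C20, 62L20.

*Key words and phrases.* Kernel-type regression; Adaptive estimation; Bandwidth selection; Minimax lower bounds; Semi-recursive estimation.

## 1. Introduction

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed in $[0,1]^d\times\mathcal Y$, where $\mathcal Y$ is a measurable space with measurable points. To a bounded measurable function $\varphi$ corresponds the regression function
$$r_\varphi(x)=\mathbb E[\varphi(Y)\,|\,X=x].$$

The estimator of Nadaraya (1964) [12] and Watson (1964) [18] applies to every $\varphi$. Einmahl and Mason (2005) [7] proved its consistency uniformly over bandwidths and over classes of functions $\varphi$. On the recursive side, Mokkadem *et al.* (2009) [11] studied density estimators defined by stochastic approximation, and Slaoui (2016) [15] used them in semi-recursive regression. Slama *et al.* (2022) [14] treated a general $\varphi$ in dimension $d$, through the ratio $a_{\varphi,n}/f_n$, where
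$$a_{\varphi,n}(x)=(1-\beta_n)a_{\varphi,n-1}(x)+\beta_n\varphi(Y_n)h_n^{-d}\mathbf K\Big(\frac{x-X_n}{h_n}\Big)$$
and $f_n$ is a recursive density estimator.

Both bandwidth selectors of [14], plug-in and wild bootstrap, depend on $\varphi$. There is a good reason for this: two rough regression functions can have a smooth linear combination. The price is that the estimates no longer add up. The estimate of $r_{\varphi_1+\varphi_2}$ need not be the sum of the estimates of $r_{\varphi_1}$ and $r_{\varphi_2}$, and then no conditional law produces all three.

We ask whether a better method could avoid this price. Call an estimator $(\widehat r_\varphi)_{\varphi\in\mathcal F}$, indexed by a linear space $\mathcal F$, *coherent* if it is linear in $\varphi$. The word is borrowed from forecast reconciliation [13]. The dependence on the data is unrestricted. In particular, the following are coherent:

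- any estimator $\int\varphi(y)\widehat P(dy|x)$;
- any weighted average whose weights do not involve $\varphi$, even if they depend on all the responses;
- any posterior mean.

**Particular cases:**

1. For $Y\in[0,1]$ and $\mathcal F=\operatorname{span}(y,y^2)$, we estimate two conditional moments.
2. For $Y\in\{1,\dots,k\}$ and $\mathcal F$ the space of all functions, we estimate class probabilities and all expected costs.
3. For a bounded vector $Y$ and $\mathcal F$ the space of linear forms, we estimate a vector-valued regression function.

Lepski (1990, 1991) [8, 9] showed that, for a single function, adaptation to unknown Hölder smoothness is free in $L^p$ and costs a logarithm at a point; see also Brown and Low (1996) [3]. Under coherence the cost can be a power of $n$, already for two conditional moments or three classes.

Theorem 3.1 gives the general rule for a known design and bounded convex symmetric classes. Up to the losses listed in the abstract, rates are coherently attainable in every finite dimension exactly when two conditions hold. They must be attainable for a scalar response, and every linear form dominated by the loss must be estimable at those rates by one *fixed linear* estimator. Theorem 3.2 shows that, when $\mathcal Y$ is infinite and $\mathcal F$ contains all bounded functions, coherent estimators are no better than linear smoothers. Theorem 4.1 and Corollary 4.1 give the exact rates and the adaptation threshold for Hölder classes and finite-dimensional $\mathcal F$.

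The closest earlier work is Matsuda (2022) [10]. In a multivariate Gaussian sequence model, his blockwise Efron–Morris estimator is sharply adaptive over Sobolev ellipsoids for all linear combinations at once, under quadratic loss. The positive phenomenon at $p=2$ is thus due to him. Chernov and Vovk (2009) [5] have a related positive result for online prediction under finitely many mixable proper losses. Bickel and Ritov (2003) [2] ask whether a minimax estimator can be efficient for many functionals, and Cai *et al.* (2007) [4] study the conflict between global and local risks. To our knowledge, neither the general characterization nor the threshold for $p>2$ has appeared before.

The proofs use Le Cam's two-point method, the duality between moduli of continuity and linear estimators (Donoho (1994) [6]), the minimum distance idea of Yatracos (1985) [20], and the bases of maximal determinant that Awerbuch and Kleinberg (2008) [1] call barycentric spanners.

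## 2. Assumptions and Notations

A law $P$ consists of a design law $\mu$ and a Markov kernel, so that $r_\varphi$ is defined at every point. The space $\mathcal F$ consists of bounded measurable functions, and $\mathcal F_1$ is its unit ball for the sup norm. A *loss* is a seminorm on the bounded Borel functions on $[0,1]^d$ such that $\|g\|\le\|g\|_\infty$. Estimators are bounded functions of $x$ with measurable errors, and they may be randomized.

**Definition 2.1.** An estimator $(\widehat r_\varphi)_{\varphi\in\mathcal F}$ is *coherent* if $\varphi\mapsto\widehat r_\varphi$ is linear for every outcome. Its risk is
$$\mathcal R(\varphi,P)=\mathbb E_P\|\widehat r_\varphi-r_\varphi\|.$$

**Assumptions:**

$(A_1)$ $\mathcal F$ has finite dimension $k\ge1$.

$(A_2)$ The design law $\mu$ is given. The classes $\Theta_1,\dots,\Theta_m$ are nonempty convex symmetric sets of Borel functions bounded by $1$, and they are separable for the loss.

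$(A_3)$ (i) $X$ has an unknown density with values in $[f_-,f_+]$, where $0<f_-\le1\le f_+<\infty$ are given.

(ii) Numbers $L>0$ and $0<s_1<s_2<\infty$ are given. For $s\in[s_1,s_2]$, the class $\mathcal H(s)$ consists of the functions whose partial derivatives of order $\ell=\lceil s\rceil-1$ are Hölder with exponent $s-\ell$ and constant $L$.

(iii) The loss is the Lebesgue norm $\|\cdot\|_p$, $1\le p\le\infty$, or the pointwise loss $|g(x_0)|$. For the latter we put $p=\infty$ in all exponents.

$(A_4)$ $\mathcal F$ contains $\varphi_1,\varphi_2$ such that $1,\varphi_1,\varphi_2$ are linearly independent.

Throughout, $n\ge2$, $\|\cdot\|_\mu$ is the norm of $L^2(\mu)$ and $\langle\cdot,\cdot\rangle$ is the Lebesgue inner product. Under $(A_3)$ we write
$$R_n(\varphi,s)=\sup_{P:\,r_\varphi\in\mathcal H(s)}\mathcal R(\varphi,P),\qquad R_n(s)=\sup_{\varphi\in\mathcal F_1}R_n(\varphi,s).$$
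The classical minimax rate is $\rho_n(s)=n^{-s/(2s+d)}$, except for the sup norm, where $\rho_n(s)=(\log n/n)^{s/(2s+d)}$.

## 3. Main results for general classes

### 3.1. Finite-dimensional spaces

Assume $(A_2)$. Let $\varepsilon_1,\dots,\varepsilon_m>0$ and $\varepsilon_*=\min_j\varepsilon_j$. An estimator *attains* $(\varepsilon_j)$ if $\mathcal R(\varphi,P)\le\varepsilon_j$ whenever $\varphi\in\mathcal F_1$ and $r_\varphi\in\Theta_j$.

Consider two conditions on the scalar problem, in which one observes $n$ copies of $(X,B)$ with $B\in\{-1,1\}$ and $\mathbb E[B|X=x]=g(x)$.

$(C_1)$ Some estimator $\check r$ satisfies $\mathbb E\|\check r-g\|\le\varepsilon_j$ for all $j$ and all $g\in\Theta_j$.

$(C_2)$ For every linear form $w$ on $\mathcal G=\operatorname{span}\bigcup_j\Theta_j$ with $|w(g)|\le\|g\|$, there is $v\in L^2(\mu)$ such that
$$\|v\|_\mu\le\delta\sqrt n,\qquad\Big|w(g)-\int vg\,d\mu\Big|\le\varepsilon_j\quad\text{for all }j\text{ and }g\in\Theta_j.$$

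Here $\delta>0$ is a parameter. Under $(C_2)$, the linear estimator $n^{-1}\sum_iv(X_i)B_i$ of $w(g)$ has standard deviation at most $\delta$, and bias at most $\varepsilon_j$ on each $\Theta_j$.

**Theorem 3.1.** *(Characterization of coherent rates)* *Let $(A_2)$ hold.*

1. *Let $\mathcal F$ be spanned by the coordinates of $\mathcal Y=\{-1,1\}^{m+1}$. Suppose that a coherent estimator based on $n$ observations attains $(\varepsilon_j)$. Then $(C_1)$ holds, and $(C_2)$ holds with $8\varepsilon_j$ in place of $\varepsilon_j$ and with $\delta=12\varepsilon_*$.*
2. *Suppose that $(C_1)$ and $(C_2)$ hold. For every $\mathcal Y$ and every $\mathcal F$ satisfying $(A_1)$, a coherent estimator based on $2n$ observations attains*
$$Ck\Big(\varepsilon_j+k\delta\sqrt{\log n}+\frac1n\Big),\qquad j=1,\dots,m,$$
*where $C$ is an absolute constant.*

**Remark 3.1.** The two extreme cases show the role of the loss. If $\|\cdot\|\le\|\cdot\|_\mu$, then $(C_2)$ always holds with $\delta=n^{-1/2}$. Any scalar procedure can then be made coherent, at the cost of a factor $Ck$ and an almost parametric term. If the loss is the absolute value of one linear form, part 1 produces a linear estimator with risk at most $20\varepsilon_j$ on every class. Coherence then removes the whole benefit of nonlinear adaptation.

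### 3.2. The space of all bounded functions

In finite dimension, each linear form of $r_\varphi$ must be linearly estimable. For the space of all bounded functions, the same is required of $r_\varphi$ itself.

**Theorem 3.2.** *(Reduction to linear smoothers)* *Let $\mathcal Y$ be infinite and let $\mathcal F$ contain all bounded measurable functions. For every coherent estimator and every $\gamma>0$, there are weight functions $W_1,\dots,W_n$, depending only on $X_1,\dots,X_n$ and on independent randomization, with the following property. For every loss, every $\mu$ and every Borel $g$ with $|g|\le1$,*
$$\mathbb E\Big\|\sum_{i=1}^nW_iB_i-g\Big\|\le(1+\gamma)\sup\big\{\mathcal R(\varphi,P):\ \varphi\in\mathcal F_1,\ X\sim\mu,\ r_\varphi=g\big\}.$$

## 4. Optimal rates over Hölder classes

Under $(A_1)$ and $(A_3)$, a different construction removes the factor $\sqrt{\log n}$ and does not need the design law. The lower bound needs only two functions $\varphi$.

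### 4.1. The estimator

Let $V_j$ be the space of piecewise polynomials of degree less than $s_2$ on the dyadic cubes of side $2^{-j}$. Let $Q_j$ be the Lebesgue orthogonal projection onto $V_j$, and put $\Delta_0=Q_0$ and $\Delta_j=Q_j-Q_{j-1}$. Define $J$ by $2^J\le n^{1/(s_1+d)}<2^{J+1}$. Let $\mathbf e$ be the column vector of an orthonormal basis of $V_J$, each element of which is supported on one cube.

Starting from zero, run the recursions
$$G_i=\Big(1-\frac1i\Big)G_{i-1}+\frac1i\mathbf e(X_i)\mathbf e(X_i)^\top,\qquad \mathbf a_{\varphi,i}=\Big(1-\frac1i\Big)\mathbf a_{\varphi,i-1}+\frac1i\varphi(Y_i)\mathbf e(X_i)$$
on the first $n'=\lfloor n/2\rfloor$ observations, and set
$$\widetilde r_\varphi=\mathbf e^\top G_{n'}^{-1}\mathbf a_{\varphi,n'}.$$
This is a matrix version of the semi-recursive ratio, with a resolution fixed by the horizon $n$. Compute $\widetilde r'_\varphi$ in the same way from the next $n'$ observations. Let $\Omega$ be the event that both Gram matrices have their spectrum in $[f_-/2,2f_+]$.

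Given $h\in(0,1]$, define $j_0$ by $2^{-j_0}\le h<2^{1-j_0}$. The estimator is zero outside $\Omega$, and on $\Omega$ it is
$$\widehat r_\varphi=\sum_{j=0}^JT_j\Delta_j\widetilde r_\varphi.\tag{1}$$
The linear operators $T_j$ on $V_j$ do not depend on $\varphi$, so (1) is coherent.

For the $L^p$ losses, $T_j$ is built from the subspace
$$A_j=\{\Delta_j\widetilde r'_\varphi:\varphi\in\mathcal F\},\qquad\dim A_j\le k.$$
For $j\le j_0$ it is a projection onto $A_j$. For $j>j_0$ it also discards the directions that are too concentrated in space. The precise choice is given in (4) and (5) below. For the pointwise loss, $T_j$ is the identity for $j\le j_0$ and zero otherwise, so that (1) is a linear smoother with deterministic bandwidth.

### 4.2. The attainable rates

Put
$$\psi_n(s,h)=\rho_n(s)+h^{d/p}\Big(h^s+\frac1{\sqrt{nh^d}}\Big).$$

**Theorem 4.1.** *(Exact coherent rates)* *Let $(A_1)$ and $(A_3)$ hold. There are constants $c,C>0$, independent of $n$, $s$, $h$ and of the estimator, such that the following holds.*

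1. *For $2<p\le\infty$, including the pointwise loss, and for every $h\in(0,1]$, the estimator (1) satisfies*
$$R_n(s)\le C\psi_n(s,h)\quad\text{for all }s\in[s_1,s_2].$$
*For $1\le p\le2$, the estimator (1) built with $p=2$ and $j_0=J$ satisfies $R_n(s)\le C\rho_n(s)$ for all $s\in[s_1,s_2]$.*
2. *Assume also $(A_4)$, and let $2<p\le\infty$, including the pointwise loss. For every coherent estimator there is a deterministic $h\in(0,1]$ such that*
$$R_n(s)\ge c\,\psi_n(s,h)\quad\text{for all }s\in[s_1,s_2].$$

Thus every coherent estimator pays the bias and the standard deviation of one fixed bandwidth $h$, on a set of volume $h^d$.

### 4.3. Choice of the bandwidth

For $2<p<\infty$, define
$$\Gamma_p(s)=s+\frac{(2s+d)^2}{2(p-2)s}.$$

**Corollary 4.1.** *(Threshold for adaptation)* *Let $(A_1)$, $(A_3)$ and $(A_4)$ hold.*

1. *Suppose that $2<p<\infty$ and*
$$s_2\le\Gamma_p(s)\quad\text{for all }s\in[s_1,s_2].\tag{2}$$
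*Then the estimator (1) with $h=n^{-p/((p-2)(2s_2+d))}$ satisfies $R_n(s)\le C\rho_n(s)$ for all $s\in[s_1,s_2]$.*
2. *Suppose that $2<p<\infty$ and (2) fails, or that the loss is the sup norm or the pointwise loss. There is $\kappa>0$ such that, for every sequence of coherent estimators, some fixed $\varphi\in\mathcal F_1$ and some fixed $s\in[s_1,s_2]$ satisfy*
$$\limsup_{n\to\infty}\frac{R_n(\varphi,s)}{n^\kappa\rho_n(s)}=\infty.$$

**Remark 4.1.** We have $\Gamma_p(s)>s$, and the convex function $\Gamma_p$ is minimal at $d/\sqrt{2p}$. Hence (2) is equivalent to
$$s_2\le\Gamma_p\big(\max\{s_1,d/\sqrt{2p}\}\big).$$
For $d=1$, $p=4$ and $s_1=1$, coherent adaptation is possible exactly up to $s_2=13/4$. Part 2 shows that allowing the constants to depend on $\varphi$ does not move the threshold.

## 5. Conclusion

For pointwise and uniform estimation, the loss of linearity caused by a $\varphi$-dependent bandwidth cannot be repaired without losing a power of $n$. For the quadratic loss and a finite-dimensional $\mathcal F$, it can be repaired at no cost in rate. Between the two, condition (2) is the exact boundary.

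The lower bounds apply in particular to all estimators of the conditional law. The estimators in the upper bounds are linear in $\varphi$, but we do not claim that they preserve positivity. We have not sought the sharp dependence on $k$, and we do not know whether the factor $\sqrt{\log n}$ in Theorem 3.1 is needed.

## 6. Proofs

We begin with two lemmas. The first underlies the finite-dimensional lower bounds.

**Lemma 6.1.** *Let $P,P'$ be laws with $\mathrm{KL}(P',P)\le1/(2n)$. Suppose that $\sum_ic_i\phi_i=0$ in $\mathcal F$. For each $i$, choose $P_i\in\{P,P'\}$, and let $r_i$ be the regression function of $\phi_i$ under $P_i$. Every coherent estimator based on $n$ observations satisfies*
$$\Big\|\sum_ic_ir_i\Big\|\le2\sum_i|c_i|\,\mathcal R(\phi_i,P_i).$$

*Proof.* Since $\sum_ic_i\widehat r_{\phi_i}=0$, we have $\|\sum_ic_ir_i\|\le\sum_i|c_i|\,\|\widehat r_{\phi_i}-r_i\|$ for every outcome. Integrate against $P^{\otimes n}\wedge P'^{\otimes n}$ and the law of the randomization. By Pinsker's inequality, this measure has mass at least $1/2$. $\square$

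For the second lemma we use two classical facts about a normed space of dimension at most $k$; see [19]. By Auerbach's lemma, it has a basis of unit vectors whose coordinate forms have norm one. By John's theorem, its norm is within a factor $\sqrt k$ of a Euclidean norm.

Let $V$ be one of the spaces $V_j$, and let $2\le p\le\infty$. Call $T$ an *$M$-operator* if $Tg=\sum_{i=1}^k\langle w_i,g\rangle a_i$, where $a_i,w_i\in V$ satisfy
$$\|a_i\|_p\le1,\qquad|\langle w_i,g\rangle|\le\|g\|_p\ \text{ on }V,\qquad\|w_i\|_2\le M.$$
Zero terms are allowed. Such an operator has norm at most $k$ on $(V,\|\cdot\|_p)$. If it is a projection onto a subspace $A$, then
$$\|g-Tg\|_p\le(k+1)\operatorname{dist}_p(g,A),\qquad g\in V.\tag{3}$$

**Lemma 6.2.** *Let $A\subset V$ be a subspace of dimension at most $k$.*

1. *If $\|g\|_p\le M\|g\|_2$ on $V$, then some $M$-operator is a projection onto $A$.*
2. *If $p<\infty$ and $\eta>0$, there is an $\eta^{1-p/2}$-operator $T$ such that*
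$$\|g-Tg\|_p\le(k+1)(k^2+1)\big(\operatorname{dist}_p(g,A)+\eta\|g\|_\infty\big),\qquad g\in V.\tag{4}$$

*Proof.* (1) Take an Auerbach basis $(a_i)$ of $(A,\|\cdot\|_p)$. Extend its coordinate forms to $V$ with norm one, and represent them by $w_i\in V$. Then $\|w_i\|_2^2\le\|w_i\|_p\le M\|w_i\|_2$.

(2) We first replace $A$ by a space of functions with controlled sup norm. Define a norm on $V$ by
$$\nu(g)=\min_{u\in V}\big(\eta\|u\|_\infty+\|g-u\|_p\big).$$
Take an Auerbach basis of $(A,\nu)$. Let $S:A\to V$ be the linear map that sends each basis vector to a minimizer $u$ for it. Every coordinate of $a\in A$ is at most $\nu(a)$ in absolute value, so
$$\eta\|Sa\|_\infty+\|a-Sa\|_p\le k\nu(a).$$

Next we discard the concentrated directions. On $S(A)$, choose Euclidean norms with
$$|u|_p\le\|u\|_p\le\sqrt k\,|u|_p,\qquad\|u\|_\infty\le|u|_\infty\le\sqrt k\,\|u\|_\infty,$$
and a basis that is orthogonal for both. Let $A'$ be spanned by the basis vectors $u$ with $|u|_p\ge\eta|u|_\infty$. Then $\eta\|u\|_\infty\le\|u\|_p$ on $A'$. If $u''$ is the component of $u\in S(A)$ along the remaining basis vectors, then
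$$\operatorname{dist}_p(u,A')\le\sqrt k\,|u''|_p\le\sqrt k\,\eta|u''|_\infty\le k\eta\|u\|_\infty.$$

Given $g\in V$, let $a\in A$ be nearest to $g$ in $L^p$, and put $\zeta=\|g-a\|_p+\eta\|g\|_\infty$. Then $\nu(a)\le\zeta$, and therefore
$$\operatorname{dist}_p(g,A')\le\|g-a\|_p+\|a-Sa\|_p+k\eta\|Sa\|_\infty\le(k^2+1)\zeta.$$

Finally, take an Auerbach basis $(a_i)$ of $(A',\|\cdot\|_p)$. Let $w_i$ be the orthogonal projection of $|a_i|^{p-1}\operatorname{sgn}a_i$ onto $V$. For $l\ne i$, the function $t\mapsto\|a_i+ta_l\|_p^p$ is minimal at $0$, so $\langle w_i,a_l\rangle=0$. Also $\langle w_i,a_i\rangle=1$. Hence $T=\sum_i\langle w_i,\cdot\rangle a_i$ is a projection onto $A'$. Hölder's inequality gives $|\langle w_i,g\rangle|\le\|g\|_p$ on $V$, and
$$\|w_i\|_2^2\le\int|a_i|^{2p-2}\le\|a_i\|_\infty^{p-2}\le\eta^{2-p}.$$
Applying (3) to $A'$ proves (4). $\square$

### Proof of Theorem 3.1

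**Necessity.** To obtain $(C_1)$, use $B$ as the first coordinate of the response and set the other coordinates equal to $1$.

For $(C_2)$, let $g=\sum_jc_jg_j$ with $g_j\in\Theta_j$ and $\sigma=\sum_j|c_j|\varepsilon_j>0$. Define $t$ by
$$\frac1t=\frac\sigma{\varepsilon_*}+2\sqrt n\,\|g\|_\mu.$$
Then $t\sum_j|c_j|\le1$, and so $|tg|\le1$. Let the coordinates $y_0,\dots,y_m$ be conditionally independent given $X$. Give them the conditional means $(0,g_1,\dots,g_m)$ under $P$, and $(tg,g_1,\dots,g_m)$ under $P'$. Bounding the Kullback divergence by the $\chi^2$ divergence, we get
$$\mathrm{KL}(P',P)\le t^2\|g\|_\mu^2\le\frac1{4n}.$$

The function $\phi=\frac12(y_0-t\sum_jc_jy_j)$ belongs to $\mathcal F_1$, and its regression function under $P'$ is zero. Apply Lemma 6.1 to the relation
$$2\phi-y_0+t\sum_jc_jy_j=0,$$
choosing $P'$ for $\phi$ and $P$ for the coordinates. Since $0$ belongs to every class, this gives $t\|g\|\le2(3\varepsilon_*+t\sigma)$. Consequently
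$$\|g\|\le8q(g)+12\varepsilon_*\sqrt n\,\|g\|_\mu,\qquad g\in\mathcal G,$$
where $q(g)$ is the infimum of $\sigma$ over all representations of $g$. By convexity and symmetry, $q$ is a seminorm on $\mathcal G$, and $q\le\varepsilon_j$ on $\Theta_j$.

Let $|w|\le\|\cdot\|$. By the Hahn–Banach theorem, the form $(g,g)\mapsto w(g)$ extends to $\mathcal G\times\mathcal G$ under the seminorm $8q(g)+12\varepsilon_*\sqrt n\,\|g'\|_\mu$. Thus $w=w_1+w_2$, with $|w_1|\le8q$ and $|w_2|\le12\varepsilon_*\sqrt n\,\|\cdot\|_\mu$. The Riesz representer of $w_2$ is the required $v$.

**Sufficiency.** We may assume $\delta\le1$, since otherwise the zero estimator suffices. Put $\tau=n^{-2}$, and let $\Phi\subset\mathcal F_1$ be a $\tau$-net with $|\Phi|\le(3/\tau)^k$. The norm of any linear map on $\mathcal F$ is at most twice its maximum on $\Phi$. In particular, $\Phi$ spans $\mathcal F$. Set
$$H=\log(2|\Phi|^{k+1}),\qquad1\le H\le Ck^2\log n.$$

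*Step 1: separate estimates.* Fix a countable dense subset of $\bigcup_j\Theta_j$. Replace the estimator of $(C_1)$ by the first element of this subset that is nearest to it up to $\tau$. The new estimator $\check r$ is bounded by $1$ and has risk at most $2\varepsilon_j+\tau$ on $\Theta_j$. It takes countably many values, so the choices made from it below are measurable.

Let $U_1,\dots,U_n$ be independent and uniform on $[-1,1]$. Put $B_i(\varphi)=1$ if $U_i\le\varphi(Y_i)$, and $B_i(\varphi)=-1$ otherwise. For $\varphi\in\mathcal F_1$, this response has regression function $r_\varphi$. Let $\check r_\varphi$ be $\check r$ applied to $(X_i,B_i(\varphi))_{i\le n}$, with the same randomization for all $\varphi$.

If $\phi\in\Phi$ and $\|\varphi-\phi\|_\infty\le\tau$, the two binary samples differ with probability at most $n\tau/2$. Hence, when $r_\varphi\in\Theta_j$,
$$\mathbb E\|\check r_\phi-r_\varphi\|\le2\varepsilon_j+\frac2n.$$

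*Step 2: test forms.* Consider each basis $(\phi_1,\dots,\phi_k)$ of $\mathcal F$ contained in $\Phi$, and each $\phi=\sum_ic_i\phi_i\in\Phi$. Choose a linear form $w$ on $\mathcal G$ with $|w|\le\|\cdot\|$ and
$$w\Big(\check r_\phi-\sum_ic_i\check r_{\phi_i}\Big)=\Big\|\check r_\phi-\sum_ic_i\check r_{\phi_i}\Big\|.$$
This gives a set $\mathcal W$ of at most $|\Phi|^{k+1}$ forms, independent of the last $n$ observations. For $w\in\mathcal W$, take $v_w$ from $(C_2)$ and set
$$\ell_w(\varphi)=\frac1n\sum_{i=n+1}^{2n}v_w(X_i)\,\mathbf 1_{\{|v_w(X_i)|\le\delta n/\sqrt H\}}\,\varphi(Y_i).$$
This statistic is linear in $\varphi$, and $|\ell_w(\varphi)|\le n\|\varphi\|_\infty$.

Let $\varphi\in\mathcal F_1$. The truncation changes the mean by at most $\|v_w\|_\mu^2\sqrt H/(\delta n)\le\delta\sqrt H$. The summands have variance at most $\delta^2n$ and are bounded by $\delta n/\sqrt H$. Conditionally on $\mathcal W$, Bernstein's inequality and a union bound therefore give, when $r_\varphi\in\Theta_j$,
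$$\mathbb E\max_{w\in\mathcal W}|\ell_w(\varphi)-w(r_\varphi)|\le\varepsilon_j+C\delta\sqrt H.$$

*Step 3: choice of a basis.* For $\phi\in\Phi$, define the observable discrepancy
$$D(\phi)=\tau+\max_{w\in\mathcal W}|\ell_w(\phi)-w(\check r_\phi)|.$$
Choose $\phi_1,\dots,\phi_k\in\Phi$ maximizing
$$\frac{|\det(\phi_1,\dots,\phi_k)|}{D(\phi_1)\cdots D(\phi_k)}.$$
They form a basis. Let $\widehat r$ be the linear map with $\widehat r_{\phi_i}=\check r_{\phi_i}$ for $i=1,\dots,k$.

Let $\phi=\sum_ic_i\phi_i\in\Phi$. Replacing $\phi_i$ by $\phi$ multiplies the determinant by $c_i$, so maximality gives $|c_i|D(\phi_i)\le D(\phi)$. Take the form $w$ attached to this basis and to $\phi$. By the linearity of $\ell_w$,
$$\|\check r_\phi-\widehat r_\phi\|=\big[w(\check r_\phi)-\ell_w(\phi)\big]-\sum_ic_i\big[w(\check r_{\phi_i})-\ell_w(\phi_i)\big]\le(k+1)D(\phi).$$

*Step 4: the risk.* Since $D\le n+2$, Step 3 gives $\|\widehat r_\phi\|\le Ckn$ on $\Phi$, and hence on $\mathcal F_1$. Let $\varphi\in\mathcal F_1$ satisfy $r_\varphi\in\Theta_j$, and let $\phi\in\Phi$ be within $\tau$ of $\varphi$. Then
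$$\|\widehat r_\varphi-r_\varphi\|\le Ckn\tau+(k+1)D(\phi)+\|\check r_\phi-r_\varphi\|,$$
while
$$D(\phi)\le\tau+n\tau+\max_{w\in\mathcal W}|\ell_w(\varphi)-w(r_\varphi)|+\|\check r_\phi-r_\varphi\|.$$
Taking expectations and using Steps 1 and 2 completes the proof. $\square$

### Proof of Theorem 3.2

Label $2N$ points of $\mathcal Y$ by $(u,z)\in\{1,\dots,N\}\times\{-1,1\}$. Let $\chi_u(u',z)=z\mathbf 1_{\{u'=u\}}$ on these points, and $\chi_u=0$ elsewhere. For $\omega\in\{-1,1\}^N$, put
$$\varphi_\omega=\sum_u\omega_u\chi_u\in\mathcal F_1.$$
Let $P_\omega$ be the law obtained from $(X,B)$ by setting $Y=(U,\omega_UB)$, where $U$ is uniform and independent of $(X,B)$. Under $P_\omega$ we have $\varphi_\omega(Y)=B$, so $r_{\varphi_\omega}=g$.

Draw $\omega$ uniformly, and condition on the event that $U_1,\dots,U_n$ are distinct. This event has probability at least $1-n^2/N$. Given the triples $(X_i,B_i,U_i)$, the variables $Z_i=\omega_{U_i}B_i$ and the unused $\omega_u$ are independent uniform signs. Thus $(U_i,Z_i)_{i\le n}$ has a fixed law and is independent of $(X_i,B_i)_{i\le n}$.

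The functions $W_i=Z_i\widehat r_{\chi_{U_i}}$ therefore depend only on the design points and on independent randomization. By coherence,
$$\widehat r_{\varphi_\omega}=\sum_{i=1}^nW_iB_i+\sum_{u\notin\{U_1,\dots,U_n\}}\omega_u\widehat r_{\chi_u}.$$
The last sum has mean zero over the unused signs. Jensen's inequality yields
$$\Big(1-\frac{n^2}N\Big)\,\mathbb E\Big\|\sum_iW_iB_i-g\Big\|\le\max_\omega\mathcal R(\varphi_\omega,P_\omega).$$
It remains to take $N$ large. $\square$

### Proof of Theorem 4.1

**Upper bound.** Fix $\varphi\in\mathcal F_1$ with $r=r_\varphi\in\mathcal H(s)$. We use the following standard consequences of Taylor's formula and of the equivalence of norms on polynomials:

- the operators $Q_j$ are uniformly bounded for the sup norm;
- $\|r-Q_jr\|_\infty+\|\Delta_jr\|_\infty\le C2^{-js}$;
- $\|g\|_p\le C_02^{jd(1/2-1/p)}\|g\|_2$ on $V_j$, for $p\ge2$.

*Step 1: the semi-recursive estimates.* Each Gram matrix is block diagonal with blocks of bounded size, and its mean has spectrum in $[f_-,f_+]$. Its entries are averages of variables whose size and variance are at most $C2^{Jd}$. Bernstein's inequality gives
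$$\mathbb P(\Omega^c)\le C2^{Jd}\exp(-cn2^{-Jd})\le C/n.$$
The loss on $\Omega^c$ is at most $1$. From now on we condition on design points in $\Omega$.

Write $\widetilde r_\varphi=r+b+\xi$, where $r+b$ is the conditional mean, and likewise $\widetilde r'_\varphi=r+b'+\xi'$. On each cube, $r+b$ is the least squares fit to the values $r(X_i)$. This fit reproduces the Taylor polynomial of $r$ and does not increase the empirical norm of the remainder. On $\Omega$, the cube has empirical mass at most $2f_+2^{-Jd}$, and the empirical and Lebesgue norms are equivalent on $V_J$. So the fit of the remainder has $L^2$ norm at most $C2^{-Js-Jd/2}$ on the cube. It follows that
$$\|b\|_\infty+\|b'\|_\infty\le C2^{-Js}.$$

Let $w\in V_J$ have coefficient vector $\bar w$. Then $\langle w,\xi\rangle$ is a linear combination of the independent, centred and bounded variables $\varphi(Y_i)-r(X_i)$. The sum of its squared coefficients is
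$$\bar w^\top G_{n'}^{-1}\bar w/n'\le C\|w\|_2^2/n.$$
By Hoeffding's lemma, $\langle w,\xi\rangle$ is sub-Gaussian with scale $C\|w\|_2/\sqrt n$. The same holds for $\xi'$. Expanding $\Delta_j\xi'$ in a local orthonormal basis of $V_j$, we obtain
$$\mathbb E\|\Delta_j\xi'\|_p\le C\lambda_j,\qquad\lambda_j=\begin{cases}(2^{jd}/n)^{1/2}&\text{if }p<\infty,\\(2^{jd}\log n/n)^{1/2}&\text{if }p=\infty.\end{cases}$$
Finally, the choice of $J$ ensures that $(J+1)2^{-Js}\le C\rho_n(s)$, uniformly in $s\in[s_1,s_2]$.

*Step 2: the pointwise loss.* Here $\widehat r_\varphi=Q_j\widetilde r_\varphi$ with $j=\min(j_0,J)$. By Step 1, its risk is at most
$$C\big(2^{-js}+(2^{jd}/n)^{1/2}\big)\le C\psi_n(s,h).$$

*Step 3: the $L^p$ losses, $2\le p\le\infty$.* Choose for $T_j$ an $M_j$-operator satisfying (4) with $A=A_j$ and $\eta=\eta_j$, where
$$(\eta_j,M_j)=\begin{cases}\big(0,\ C_02^{jd(1/2-1/p)}\big)&\text{if }j\le j_0,\\[2pt] \big(2^{-j_0d/p}\,2^{(j-j_0)s_1/2},\ \eta_j^{1-p/2}\big)&\text{if }j>j_0,\ p<\infty,\\[2pt] (1,\ 0)&\text{if }j>j_0,\ p=\infty.\end{cases}\tag{5}$$
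The first two choices are provided by the two parts of Lemma 6.2, and the third is $T_j=0$. For each dimension of $A_j$, the admissible tuples $(a_i,w_i)$ form nonempty compact sets with closed graph over the Grassmannian. Hence $T_j$ can be selected measurably.

Put $g_j=\Delta_jr$. Then
$$\widehat r_\varphi-r=(Q_Jr-r)+\sum_{j=0}^J\big[(T_jg_j-g_j)+T_j\Delta_jb+T_j\Delta_j\xi\big].$$
We bound the three terms in brackets.

- We have $\|T_j\Delta_jb\|_p\le C2^{-Js}$.
- The operator $T_j$ depends only on the second subsample, and $\Delta_j$ is an orthogonal projection. Step 1 therefore gives $\mathbb E\|T_j\Delta_j\xi\|_p\le CM_j/\sqrt n$.
- We have $\|T_jg_j-g_j\|_p\le(k+1)\|g_j\|_p\le C2^{-js}$. Moreover $g_j+\Delta_j(b'+\xi')\in A_j$, so (4) bounds the same quantity by $C(\|\Delta_j\xi'\|_p+2^{-Js}+\eta_j2^{-js})$.

Summing over $j$, we get
$$\mathbb E\|\widehat r_\varphi-r\|_p\le C\Big[\rho_n(s)+\sum_{j\le J}\min(2^{-js},\lambda_j)+\sum_{j\le J}\eta_j2^{-js}+\frac1{\sqrt n}\sum_{j\le J}M_j\Big].$$
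The first sum is geometric on both sides of its largest term, and is at most $C\rho_n(s)$. Since $s\ge s_1$, the second is at most $Ch^{s+d/p}$.

For $p>2$, the numbers $M_j$ increase geometrically up to $j_0$, and afterwards they decrease geometrically or vanish. Thus $\sum_jM_j\le Ch^{d/p-d/2}$, which proves the bound $C\psi_n(s,h)$.

For $p=2$ and $j_0=J$, the second sum vanishes and the last term is at most $C(J+1)/\sqrt n\le C\rho_n(s)$. The case $p<2$ follows from $\|\cdot\|_p\le\|\cdot\|_2$.

**Lower bound.** Rescale so that $\|\varphi_1\|_\infty,\|\varphi_2\|_\infty\le1/2$. By $(A_4)$, there are three points of $\mathcal Y$ whose images under $(\varphi_1,\varphi_2)$ are affinely independent. Let $(z_1,z_2)$ be the barycentre of these images.

Let $t\in[0,1]$ and $\|g\|_\infty\le c_0$. Define $P_{t,g}$ by taking $X$ uniform and $Y$ supported on the three points, with
$$r_{\varphi_1}=z_1-tg,\qquad r_{\varphi_2}=z_2+g.$$
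The conditional probabilities are affine in $(tg,g)$, and they exceed $1/6$ if $c_0$ is small. Hence
$$\mathrm{KL}(P_{t',g'},P_{t,g})\le C\big(\|tg-t'g'\|_2^2+\|g-g'\|_2^2\big).\tag{6}$$

For $t=t'=0$, the bound (6) is the only property of the model used in the classical two-point and many-hypotheses lower bounds over Hölder classes; see Stone (1982) [16] and Tsybakov (2009) [17, Sections 2.5–2.6]. Applied to $r_{\varphi_2}$, they give, for every estimator,
$$R_n(s)\ge c\rho_n(s).\tag{7}$$
The constant is uniform on $[s_1,s_2]$, because the Hölder seminorms of a fixed smooth bump are bounded on this interval.

Now put $\phi_t=\varphi_1+t\varphi_2\in\mathcal F_1$. Under $P_{t,g}$, its regression function is the constant $z_1+tz_2$, which belongs to every class $\mathcal H(s)$. Apply Lemma 6.1 to the relation
$$\phi_t-\phi_{t'}+(t'-t)\varphi_2=0,$$
choosing $P_{t',g}$ for $\phi_{t'}$ and $P_{t,g}$ for the other two functions. By (6), there is $c_1>0$ such that, whenever $0<|t-t'|\le c_1/(\sqrt n\,\|g\|_2)$,
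$$\|g\|\le2\mathcal R(\varphi_2,P_{t,g})+2\,\frac{\mathcal R(\phi_t,P_{t,g})+\mathcal R(\phi_{t'},P_{t',g})}{|t-t'|}.\tag{8}$$

Fix $x_0\in[0,1]^d$, equal to the point of interest if the loss is pointwise. Let $K$ be smooth and compactly supported, with $K(0)=1$. For $h\in(0,1]$, put
$$g_{s,h}(x)=c_2h^sK\big((x-x_0)/h\big).$$
If $c_2$ is small, then $g_{s,h}\in\mathcal H(s)$ and $\|g_{s,h}\|_\infty\le c_0$. Uniformly in $s$ and $h$,
$$\|g_{s,h}\|\asymp h^{s+d/p},\qquad\|g_{s,h}\|_2\asymp h^{s+d/2}.$$

Let $R_0=\inf_sR_n(s)$, which we may assume finite. Use (8) with $g=g_{s,h}$, $t=0$ and $t'=\min\{1,c_1/(\sqrt n\,\|g\|_2)\}$. Both risks in the fraction are at most $R_0$, and $R_0\le R_n(s)$. We obtain, for all $s$ and $h$,
$$h^{s+d/p}\le C_1\big(R_n(s)+R_0\sqrt n\,h^{s+d/2}\big).$$

Choose the largest $h\in(0,1]$ such that $C_1R_0\sqrt n\,h^{d/2-d/p}\le1/2$. It exists because $p>2$, and it does not depend on $s$. For this $h$ and all $s$,
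$$R_n(s)\ge\frac{h^{s+d/p}}{2C_1}.$$
If $h=1$, this suffices, since $\psi_n(s,1)\le3$. If $h<1$, the inequality defining $h$ is an equality, so
$$R_n(s)\ge R_0=\frac{h^{d/p}}{2C_1\sqrt{nh^d}}.$$
Together with (7), these two bounds give $R_n(s)\ge c\psi_n(s,h)$. $\square$

### Proof of Corollary 4.1

For $2<p\le\infty$, put
$$\alpha(s)=\frac s{(2s+d)(s+d/p)},\qquad\alpha^*=\frac1{(1-2/p)(2s_2+d)}.$$
With $h=n^{-\alpha}$, we have
$$h^{s+d/p}\le n^{-s/(2s+d)}\iff\alpha\ge\alpha(s),\qquad\frac{h^{d/p}}{\sqrt{nh^d}}\le n^{-s_2/(2s_2+d)}\iff\alpha\le\alpha^*.$$
For $p<\infty$, the inequality $\alpha(s)\le\alpha^*$ reads
$$(p-2)s(2s_2+d)\le(2s+d)(ps+d).$$
This is $2(p-2)s(s_2-s)\le(2s+d)^2$, that is, $s_2\le\Gamma_p(s)$. Part 1 now follows from Theorem 4.1 with $\alpha=\alpha^*$.

In the situation of part 2, some $s\in[s_1,s_2]$ satisfies $\alpha(s)>\alpha^*$. For $p=\infty$, one can take $s=s_1$. Fix $\alpha\in(\alpha^*,\alpha(s))$ and put $g_n=g_{s,n^{-\alpha}}$. There is $\kappa>0$ such that, for large $n$,
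$$\rho_n(s)+\rho_n(s_2)\big(1+\sqrt n\,\|g_n\|_2\big)\le n^{-2\kappa}\|g_n\|.\tag{9}$$

Suppose that the conclusion fails for this $\kappa$. Then the sets
$$E_N=\big\{t\in[0,1]:\ \mathcal R(\phi_t,P_{t,g_n})\le Nn^\kappa\rho_n(s_2)\ \text{ for all }n\ge N\big\},\qquad N\ge2,$$
cover $[0,1]$. They are Borel, because both the loss and the likelihood are continuous in $t$. Hence some $E_N$ has positive measure. By Steinhaus' theorem, its difference set contains an interval $[0,\theta]$ with $\theta>0$.

For each large $n$, choose $t,t'\in E_N$ with
$$|t-t'|=\min\{\theta,\ c_1/(\sqrt n\,\|g_n\|_2)\}.$$
By assumption, $R_n(\varphi_2,s)=O(n^\kappa\rho_n(s))$. Thus (8) and (9) give $\|g_n\|=O(n^{-\kappa}\|g_n\|)$, a contradiction. $\square$
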